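\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\br}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Simultaneous blind deconvolution with fractional Gaussian noise: minimax risk and price of adaptation for any number of channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the minimax $L^2$-risk of multichannel blind deconvolution over Besov balls, up to constants that depend neither on the noise levels nor on the number $M$ of channels. The channels may differ in ill-posedness and in memory, and one wavelet estimator attains the risk on all the balls with no logarithmic loss. We also find the price of not knowing the degrees of ill-posedness. In the worst case it is bounded if and only if $M$ is at most polynomial in the inverse noise level of the kernels.

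\medskip
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62C20}
\end{abstract}

\section{Introduction.}

Suppose that a real $1$-periodic function $f$ is to be recovered from $M$ channels, each of which records a noisy convolution of $f$ and a noisy copy of its own kernel:
\begin{equation}\label{model}
Y_l(t)=(f*g_l)(t)+\varepsilon^{\alpha_{1l}}Z_1^{H_{1l}}(t),\qquad
g_l^\delta(t)=g_l(t)+\delta^{\alpha_{2l}}Z_2^{H_{2l}}(t),\qquad t\in[0,1],
\end{equation}
for $l=1,\dots,M$. Here $\varepsilon,\delta\in(0,1]$, the $2M$ errors are independent fractional Gaussian noises (derivatives of standard fractional Brownian motions), and $\alpha_{il}=2-2H_{il}\in(0,1]$. The kernels $g_l$ are unknown, and their Fourier coefficients decay like $|m|^{-\nu_l}$.

With known kernels, the problem was treated by De Canditiis and Pensky (2006) under white noise, and by Wishart (2013), Benhaddou et al.\ (2014) and Kulik et al.\ (2015) under long memory. Pensky and Sapatinas (2011) let the number of channels grow, and Benhaddou (2026) studies multichannel deconvolution with random design. For one noisy operator of general form, see Hoffmann and Reiss (2008). For $M=1$, white noise and Sobolev balls, the minimax rate in \eqref{model} is $\varepsilon^{4s/(2s+2\nu+1)}\vee\delta^{2(1\wedge s/\nu)}$; see Delattre et al.\ (2012), Johannes and Schwarz (2013) and, for densities, Neumann (1997).

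The closest work is Benhaddou (2018a), which proposes a hard-thresholding estimator for model \eqref{model}. Its Theorem 1 bounds the risk over Besov balls as $\varepsilon,\delta\to0$. In the dense zone the bound has the order
\begin{equation}\label{old}
\Big[\frac{\varepsilon^{2\alpha_{1l_1}}|\ln\varepsilon|}{M}\Big]^{\frac{2s}{2s+2\nu_{l_1}+\alpha_{1l_1}}}\vee
\Big[\frac{\delta^{2\alpha_{2l_2}}\ln^2\delta}{M}\Big]^{\frac{2s}{2s+2\nu_{l_2}+\alpha_{2l_2}}},
\end{equation}
where $l_1$ is the best channel for the signal and $l_2$ the best one for the kernel. It is described there as near-optimal, with reference to Benhaddou (2018b). Benhaddou and Liu (2018) state bounds of the same form in a bivariate model.

Our aim is to determine what an arbitrary collection of blind channels is worth. Theorem \ref{th:main} gives the minimax risk up to constants, uniformly in $M$, $\varepsilon$, $\delta$ and the parameters of the individual channels. It improves the exponent of $\delta$ in \eqref{old} for identical channels and removes the logarithms, and it shows that \eqref{old} can fail for unequal channels. It also covers $M\to\infty$ at fixed noise levels, where $f$ can be estimated consistently although no kernel can. Theorem \ref{th:adapt} concerns unknown $\nu_1,\dots,\nu_M$. Adaptation to them is free when $M$ is polynomial in $1/\delta$. For larger $M$ it has an unavoidable price, whose logarithm we determine up to constants.

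To reach these bounds one must use frequencies at which every kernel lies below its noise level, so we never divide by the observed kernels. Instead, each frequency is treated as an errors-in-variables regression with incidental parameters (Neyman and Scott (1948), Fuller (1987)). We modify the total least squares contrast to obtain a test between two candidates. The tests are combined as in Baraud et al.\ (2017), with a penalty of the type used by Birg\'e and Massart (2001) and, in inverse problems, by Johnstone and Paul (2014). The lower bounds perturb only the phases of the Fourier coefficients of $f$.

\section{Estimation Algorithm.}

We write $\tilde h(m)$ for the Fourier coefficients of $h$ and identify the data with their Fourier coefficients. Let $\br m=|m|\vee1$. The Euclidean, operator and $L^2$ norms are denoted by $\|\cdot\|$, and $\|h\|_0$ is the number of nonzero entries of $h$. A standard complex Gaussian variable has independent real and imaginary parts of variance $1/2$.

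\medskip\noindent
{\bf Assumption 1.} All $\alpha_{il}$ are at least $\underline\alpha>0$. For some $\nu=(\nu_l)\in[0,\bar\nu]^M$, the real kernels $g=(g_l)$ belong to the class $\GG_\nu$ defined by
\begin{equation}\label{kern}
c_1\br m^{-2\nu_l}\le|\tilde g_l(m)|^2\le c_2\br m^{-2\nu_l},\qquad m\in\mathbb Z,\quad l=1,\dots,M.
\end{equation}
The numbers $\varepsilon,\delta,\alpha_{il}$ and the positive constants $\bar\nu,c_1,c_2$ are known. Until Theorem \ref{th:adapt}, so is $\nu$.

\medskip
We first remove the dependence between frequencies. Let $\mathcal E(b)$ be the model in which, for $m\ge0$ and $l\le M$, one observes
\[
y_{lm}=\tilde f(m)\tilde g_l(m)+\sqrt b\,\varepsilon^{\alpha_{1l}}\br m^{\frac{\alpha_{1l}-1}2}\xi_{lm},\qquad
x_{lm}=\tilde g_l(m)+\sqrt b\,\delta^{\alpha_{2l}}\br m^{\frac{\alpha_{2l}-1}2}\eta_{lm},
\]
with independent standard complex Gaussian errors.

\begin{lemma}\label{lem:white}
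There are $0<b_1<b_2$, depending only on $\underline\alpha$, such that data from $\mathcal E(b_2)$ can be generated from \eqref{model}, and data from \eqref{model} can be generated from $\mathcal E(b_1)$, by randomizations that do not depend on $f$ or $g$.
\end{lemma}

We therefore construct the estimator in $\mathcal E(b_2)$. We also use Gaussian splitting (see Nemirovski (2000)): adding and subtracting an independent copy of the noise turns an observation into two independent ones with twice the variance. All randomization can be removed at the end by taking the conditional expectation given the data, which does not increase the risk.

Let $\psi_{-1,0}=1$ and $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer basis (see Johnstone et al.\ (2004)). Thus $\tilde\psi_{j,k}(m)=2^{-j/2}e^{-2\pi imk/2^j}\Psi(m/2^j)$, where $\Psi$ is smooth, $|\Psi|\le1$, and $\Psi(x)=0$ unless $1/3<|x|<4/3$. Let $N_j=2^{j\vee0}$, and let $\beta_j=(\beta_{j,k})_k$ be the coefficients of $f$ at level $j$. Define
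\begin{equation}\label{st}
\sigma_{jl}^2=\varepsilon^{2\alpha_{1l}}N_j^{2\nu_l+\alpha_{1l}-1},\qquad
\tau_{jl}^2=\delta^{2\alpha_{2l}}N_j^{2\nu_l+\alpha_{2l}-1}.
\end{equation}

Fix $j\ge0$ and put $N=N_j$. The set $W_j=\{m:N/3<m<4N/3\}$ consists of $N$ consecutive integers, so $F=(N^{-1/2}e^{-2\pi imk/N})_{m\in W_j,\,0\le k<N}$ is unitary. Set
\[
\mu_m=\tilde f(m)\overline{\Psi(m/N)},\quad m\in W_j,\qquad \theta_j=F^*\mu .
\]
By Plancherel's formula, $\beta_j=2\,\re\theta_j$. For $j=-1$ take $W_j=\{0\}$ and $F=1$, and replace $\Psi$ by $1$, so that $\theta_{-1}=\beta_{-1}$.

Divide $\overline{\Psi(m/N)}y_{lm}$ and $x_{lm}$ by $\sqrt{c_1}(2N)^{-\nu_l}$. With $b=1\vee(6\cdot4^{\bar\nu}b_2/c_1)$, the noise variances are now at most $b\sigma_{jl}^2/2$ and $b\tau_{jl}^2$. Add independent noise to reach these values, and split the first observation. This gives
\begin{equation}\label{block}
Y_{lm}=\mu_mG_{lm}+\sigma_l\xi_{lm},\qquad Y'_{lm}=\mu_mG_{lm}+\sigma_l\xi'_{lm},\qquad X_{lm}=G_{lm}+\tau_l\eta_{lm},
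\end{equation}
for $m\in W_j$, with new independent standard complex Gaussian errors. Here $\sigma_l^2=b\sigma_{jl}^2$, $\tau_l^2=b\tau_{jl}^2$, and the unknown $G_{lm}$ satisfy
\[
1\le|G_{lm}|^2\le K:=6^{2\bar\nu}c_2/c_1 .
\]
The copy $Y'$ serves only to weight the channels. Let
\begin{equation}\label{wei}
\hat V_l=\sigma_l^2+\tau_l^2\Big(\sigma_l^2+\frac1N\sum_m|Y'_{lm}|^2\Big),\quad
\hat v=\Big(\sum_l\hat V_l^{-1}\Big)^{-1},\quad \omega_l=\frac{\hat v}{\hat V_l},\quad
\bar\tau^2=\sum_l\omega_l^2\tau_l^2 .
\end{equation}
Put $S_l(z)=\sigma_l^2+\tau_l^2|z|^2$. Two candidate values $z,z'\in\CC$ of $\mu_m$ are compared by
\begin{equation}\label{test}
t_{lm}(z,z')=\lambda|Y_{lm}-zX_{lm}|^2-(1-\lambda)|Y_{lm}-z'X_{lm}|^2+\tfrac25(1-2\lambda)|z-z'|^2,
\end{equation}
where $\lambda=S_l(z')/(S_l(z)+S_l(z'))$. The first two terms are proportional to a difference of total least squares contrasts. The third keeps the test informative when $\lambda$ is near $0$ or $1$. For $h,h'\in\CC^N$ let
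\[
T(h,h')=\sum_{l}\omega_l\sum_{m\in W_j}t_{lm}\big((Fh)_m,(Fh')_m\big),\qquad
\pen(h)=\kappa K\hat v\,\ell(\|h\|_0),
\]
where $\ell(k)=k\ln\big(eN(1+\bar\tau^2)/k\big)$, $\ell(0)=0$, and $\kappa$ is a constant depending only on $\bar\nu$. Note that $T(h,h')=-T(h',h)$. Let $\hat\theta_j$ be a measurable minimizer of
\[
\Upsilon(h)=\sup_{h'\in\CC^N}\{T(h,h')+\pen(h)-\pen(h')\}.
\]
It exists because $\Upsilon$ is lower semicontinuous and $\Upsilon(h)\ge T(h,0)\to\infty$ as $\|h\|\to\infty$. The estimator of $f$ is
\begin{equation}\label{fhat}
\hat f=\re\hat\theta_{-1}+2\sum_{j\ge0}\sum_k(\re\hat\theta_{j,k})\,\psi_{j,k}.
\end{equation}

\section{Minimax $L^2$-risk, convergence rates and adaptivity.}

{\bf Assumption 2.} Let $1\le p,q\le\infty$, $A\ge1$, $s^*=s+1/2-1/p$ and $s'=s\wedge s^*>0$. The function $f$ lies in the Besov ball
\[
B^s_{p,q}(A)=\big\{f:\ \big\|(N_j^{s^*}\|\beta_j\|_p)_{j\ge-1}\big\|_q\le A\big\}.
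\]
The maximal risk of an estimator $\check f$ is
\[
R_\nu(\check f)=\sup\big\{\EE\|\check f-f\|^2:\ f\in B^s_{p,q}(A),\ g\in\GG_\nu\big\}.
\]
Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\underline\alpha,\bar\nu,c_1,c_2,s,p,q$ and $\Psi$. In particular, they never depend on $M$, $\varepsilon$ or $\delta$.

If the signal has energy $E$ at level $j$, the channels together act like one direct observation with noise variance
\begin{equation}\label{v}
v_j(E)=\bigg[\sum_{l=1}^M\frac1{\sigma_{jl}^2+\sigma_{jl}^2\tau_{jl}^2+\tau_{jl}^2E/N_j}\bigg]^{-1}.
\end{equation}
The next oracle inequality makes this precise. For $\theta\in\CC^N$ with ordered moduli $|\theta|_{(1)}\ge|\theta|_{(2)}\ge\cdots$, let
\[
\rho(\theta;v)=\min_{0\le k\le N}\Big\{\sum_{i>k}|\theta|_{(i)}^2+vk\ln(eN/k)\Big\}.
\]

\begin{lemma}\label{lem:oracle}
Let $D=4\bar\nu+1$. There are $\kappa$ and $C_0$, depending only on $\bar\nu$, with the following property. If $f\in L^2$ and \eqref{kern} holds on $W_j$, then
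\[
\EE\|\hat\theta_j-\theta_j\|^2\le C_0b^2K^3\big[\rho(\theta_j;v)+vN_j^{-D}\big],\qquad v=v_j(\|\theta_j\|^2).
\]
\end{lemma}

Fix this $\kappa$, and define
\begin{align}
r_j(R)&=\max_{1\le k\le N_j}\min\Big\{R^2k^{1-2/p},\ v_j\big(R^2N_j^{(1-2/p)_+}\big)\,k\ln(eN_j/k)\Big\},\label{rj}\\
\RR_\nu&=\sup\Big\{\sum_{j\ge0}r_j\big(Aa_jN_j^{-s^*}\big):\ a_j\ge0,\ \|a\|_q\le1\Big\}.\label{R}
\end{align}

\begin{theorem}\label{th:main}
Under Assumptions 1 and 2, for all $M\ge1$ and all $\varepsilon,\delta\in(0,1]$,
\[
c\,\RR_\nu\le\inf_{\check f}R_\nu(\check f)\le R_\nu(\hat f)\le C\,\RR_\nu .
\]
The estimator \eqref{fhat} does not depend on $s,p,q,A$. The lower bound holds even if all the moduli $|\tilde g_l(m)|$ are known.
\end{theorem}

For identical channels the rate has a closed form. For $0<x\le1$ and real $d$, put $\Delta(d)=s-(1/p-1/2)_+d$ and
\[
\Phi(x,d)=\begin{cases}
x,& d\le0,\\
x^{2s/(2s+d)},& d>0,\ \Delta(d)>0,\\
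[x\ln(e/x)]^{2s^*/(2s^*+d-1)},&\Delta(d)\le0 .
\end{cases}
\]

\begin{corollary}\label{cor}
Let $\nu_l=\nu$, $\alpha_{1l}=\alpha_1$ and $\alpha_{2l}=\alpha_2$ for all $l$, and set
\begin{align*}
x_1&=\frac{\varepsilon^{2\alpha_1}}{A^2M},& x_2&=\frac{\delta^{2\alpha_2}}{M},& x_3&=\frac{\varepsilon^{2\alpha_1}\delta^{2\alpha_2}}{A^2M},\\
d_1&=2\nu+\alpha_1,& d_2&=2\nu+\alpha_2-1-2s',& d_3&=4\nu+\alpha_1+\alpha_2-1 .
\end{align*}
Then the minimax risk and $R_\nu(\hat f)$ are both of the order
\begin{equation}\label{rates}
A^2\sum_{i=1}^3\Phi(x_i,d_i)\,[\ln(e/x_i)]^{e_i}.
\end{equation}
Here $e_i=0$ except on two boundaries. If $\Delta(d_i)=0$, then $e_i=(1-p/q)_+$ for $i=1,3$, and $e_2=(1-2/q)_+$. If $d_i=0$, then $e_2=(1-2/q)_+$ and $e_3=1$.

The conclusion remains true if \eqref{kern} is required only of the average $M^{-1}\sum_l|\tilde g_l(m)|^2$, provided each $\hat V_l$ in \eqref{wei} is replaced by the average of $\hat V_1,\dots,\hat V_M$.
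\end{corollary}

Now let $\nu$ be unknown. For $\delta\le1/2$ and $\alpha_2=\min_l\alpha_{2l}$, define
\begin{equation}\label{Pi}
L=\ln(M/\delta),\qquad Q=\frac{\delta^{-2\alpha_2}}{L},\qquad \Pi=\frac{L}{\ln(e+Q)} .
\end{equation}

\begin{theorem}\label{th:adapt}
Let $M\ge1$, $\delta\le1/2$ and $s_0>0$. In this theorem the constants may also depend on $A$ and $s_0$.

(a) There is an estimator $f^*$, which uses neither $\nu$ nor $s,p,q,A$, such that
\[
R_\nu(f^*)\le Ce^{C\Pi}\,\RR_\nu
\]
for every $\nu\in[0,\bar\nu]^M$ and every ball with $s'\ge s_0$.

(b) Suppose that $c_1<c_2$, $\bar\nu>1$, $\varepsilon=\delta$, all $\alpha_{il}$ are equal, and $p\ge2$. Then every estimator $\check f$, even one that knows the ball, satisfies
\[
\sup_{\nu\in[0,\bar\nu]^M}R_\nu(\check f)/\RR_\nu\ge c\,e^{c\Pi}.
\]
\end{theorem}

\begin{remark}{\rm
{\bf (i)} For identical channels, the second term of \eqref{old} corresponds to the index $d=2\nu+\alpha_2$. The true index $d_2$ is smaller by $1+2s'$, which gains a power of $\delta$. If $p\ge2$ and $M$ is bounded, the third term of \eqref{rates} can be dropped. Indeed, $\sigma_{jl}^2\tau_{jl}^2\le\sigma_{jl}^2$ at levels with $\tau_{jl}\le1$, and at the other levels $r_j(R)\asymp R^2N_j^{1-2/p}$ with or without this product. In particular we recover the Sobolev rate quoted in Section 1. Thus \eqref{old} is not near-optimal when its second term dominates by a power of $\delta$, and no matching lower bound can hold in that case.

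\noindent{\bf (ii)} The best channel cannot be chosen separately for the two noises. Take $M=2$, $\nu_1=\nu_2$, $\varepsilon=\delta$, $p=2$, $(\alpha_{11},\alpha_{21})=(1,a)$ and $(\alpha_{12},\alpha_{22})=(a,1)$. Then $\RR_\nu\ge r_0(A)\ge\varepsilon^{2a}/2$, while \eqref{old} equals $\varepsilon^{4s/(2s+2\nu_1+1)}$ up to logarithms. For small $a$, no estimator attains \eqref{old}.

\noindent{\bf (iii)} Let $p\ge2$ and $2\nu+\alpha_2>1$, fix $\varepsilon$ and $\delta$, and let $M\to\infty$. Then the third term dominates \eqref{rates}, and the minimax rate is $M^{-2s/(2s+4\nu+\alpha_1+\alpha_2-1)}$. With known kernels it would be $M^{-2s/(2s+2\nu+\alpha_1)}$. By the last part of Corollary \ref{cor}, individual kernels may even vanish at many frequencies.

\noindent{\bf (iv)} The quantity $\Pi$ is bounded if and only if $\ln M=O(\ln(1/\delta))$. In that range, which includes every fixed $M$, $f^*$ adapts to the ball and to $\nu$ at the cost of a constant. The choice $s_0=1/2$ covers all the balls considered in Benhaddou (2018a). If $\ln M\le\delta^{-\alpha_2}$, then $\Pi\asymp1+\ln M/\ln(1/\delta)$. If $\ln M\ge\delta^{-2\alpha_2}$, the price is a power of $M$.

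\noindent{\bf (v)} Our estimators solve a nonconvex problem, and we do not claim that they can be computed in polynomial time. As in Benhaddou (2018a), they use the Hurst parameters.}
\end{remark}

\section{Proofs.}

{\bf Proof of Lemma \ref{lem:white}.}
Let $\phi$ be a real trigonometric polynomial and $\phi^\circ(x)=\int_0^1\phi(t)e^{-2\pi ixt}dt$. By the spectral representation of fractional Gaussian noise,
\[
\mathrm{Var}\int_0^1\phi\,Z^H=c_H\int_{\mathbb R}|\phi^\circ(x)|^2|x|^{\alpha-1}dx,\qquad
c_H=\Gamma(2H+1)\sin(\pi H)(2\pi)^{1-2H}\asymp1 .
\]
For $|u|\le1/2$, let $T_u$ be multiplication by $e^{-2\pi iut}$, written in the Fourier basis. It is unitary, its inverse is $T_{-u}$, its entries are $O(1/\br{n-m})$, and $(T_u\tilde\phi)_n=\phi^\circ(n+u)$.

Let $a=(1-\alpha)/2<1/2$ and $\Lambda=\mathrm{diag}(\br m^{-a})$. With $x=\br m$ and $y=\br n$, the $(n,m)$ entry of $\Lambda T_u\Lambda^{-1}-T_u$ has modulus at most
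\[
C\frac{|(x/y)^a-1|}{\br{n-m}}\le C\frac{1+(x/y)^a}{x+y}.
\]
To see this, treat $x/y\in[1/2,2]$ and $x/y\notin[1/2,2]$ separately. By Schur's test with weights $\br m^{-1/2}$, the last kernel is bounded on $\ell_2$, uniformly in $a\le(1-\underline\alpha)/2$. Applying this to $u$ and to $-u$ gives
\[
\sum_n\br n^{\alpha-1}|\phi^\circ(n+u)|^2\asymp\sum_m\br m^{\alpha-1}|\tilde\phi(m)|^2 .
\]
Since $c\br n^{\alpha-1}\le|n+u|^{\alpha-1}\le C|u|^{\alpha-1}\br n^{\alpha-1}$, integration over $u$ shows that $\mathrm{Var}\int_0^1\phi Z^H$ has the order of the right-hand side.

Hence, for suitable $b_1$ and $b_2$, the covariance form of the noise in \eqref{model} lies between those of $\mathcal E(b_1)$ and $\mathcal E(b_2)$. In each direction, add an independent Gaussian sequence whose covariance is the difference. The imaginary parts at $m=0$ are pure noise and can be simulated or discarded. $\Box$

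\medskip\noindent
{\bf Proof of Lemma \ref{lem:oracle}.}
In this proof constants depend only on $D$. Write $\theta=\theta_j$, $\hat\theta=\hat\theta_j$, $E=\|\theta\|^2$, and
\[
V_l=\sigma_l^2+\sigma_l^2\tau_l^2+\tau_l^2E/N,\qquad v^*=\Big(\sum_lV_l^{-1}\Big)^{-1}\le b^2v,\qquad \bar v=\sum_l\omega_l^2V_l .
\]
Note that
\begin{equation}\label{taubar}
\bar\tau^2E/N\le\bar v .
\end{equation}
In Steps 1--4 we condition on $Y'$, so that $\omega_l$, $\hat v$, $\bar\tau$ and $\bar v$ are fixed.

\smallskip
{\it Step 1: the mean of the test.} Let $w=|G_{lm}|^2$, $x=|z-\mu_m|$ and $y=|z'-\mu_m|$. We have $\EE|Y_{lm}-zX_{lm}|^2=wx^2+S_l(z)$ and $\lambda S_l(z)=(1-\lambda)S_l(z')$. Also $x^2/2-y^2\le|z-z'|^2\le2x^2+2y^2$. Therefore
\[
\EE t_{lm}(z,z')\ge\lambda wx^2-(1-\lambda)wy^2+\tfrac25(1-\lambda)\big(\tfrac12x^2-y^2\big)-\tfrac45\lambda(x^2+y^2)\ge\tfrac15x^2-2Ky^2 .
\]
Since $\sum_l\omega_l=1$ and $F$ is unitary,
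\begin{equation}\label{mean}
\EE T(h,h')\ge\tfrac15\|h-\theta\|^2-2K\|h'-\theta\|^2 .
\end{equation}
Fix $h^\circ\in\CC^N$, and let
\[
\Theta=\sup_h\big\{\tfrac1{10}\|h-\theta\|^2-T(h,h^\circ)-\pen(h)+\pen(h^\circ)\big\}.
\]
Taking $h'=h^\circ$ in $\Upsilon(\hat\theta)$ and using the antisymmetry of $T$, we get
\[
\tfrac1{10}\|\hat\theta-\theta\|^2-\Theta\le\Upsilon(\hat\theta)\le\Upsilon(h^\circ)\le\Theta .
\]
The function $\ell$ is increasing and concave on $[0,N]$, so $\pen(h)\ge\pen(h-h^\circ)-\pen(h^\circ)$. Together with \eqref{mean} and $\|h-\theta\|^2\ge\frac12\|h-h^\circ\|^2-\|h^\circ-\theta\|^2$, this gives
\begin{equation}\label{basic}
\tfrac1{20}\|\hat\theta-\theta\|^2\le\Theta\le3K\|h^\circ-\theta\|^2+2\,\pen(h^\circ)+\Theta_0,
\end{equation}
where
\[
\Theta_0=\sup_h\big\{\EE T(h,h^\circ)-T(h,h^\circ)-\tfrac1{20}\|h-h^\circ\|^2-\pen(h-h^\circ)\big\}.
\]

{\it Step 2: a Lipschitz bound.} Let $U_{lm}=(Y_{lm}/\sigma_l,X_{lm}/\tau_l)^\top$, and let $P(z)$ be the orthogonal projection of $\CC^2$ onto $(\sigma_l,-\tau_l\bar z)^\top$. Write $S=S_l(z)$ and $S'=S_l(z')$. Then $|Y_{lm}-zX_{lm}|^2=S\,U_{lm}^*P(z)U_{lm}$. So the first two terms of \eqref{test} equal $U_{lm}^*\Xi_l(z,z')U_{lm}$, where
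\[
\Xi_l(z,z')=a\,\big(P(z)-P(z')\big),\qquad a=\frac{SS'}{S+S'} .
\]
The distance between two rank-one projections is the sine of the angle between their ranges. Hence $\|P(z)-P(z')\|=\sigma_l\tau_l|z-z'|/\sqrt{SS'}$, and the directional derivatives of $P$ at $z$ have norm $\sigma_l\tau_l/S\le\sigma_l\tau_l/a$. Moreover, $|\nabla_za|=2\lambda^2\tau_l^2|z|$ and $\tau_l^2|z||z-z'|\le\sqrt{2S(S+S')}$, so
\[
|\nabla_za|\,\|P(z)-P(z')\|\le2\sqrt2\,\lambda^{3/2}\sigma_l\tau_l .
\]
It follows that $z\mapsto\Xi_l(z,z')$ is Lipschitz with constant $4\sigma_l\tau_l$.

\smallskip
{\it Step 3: comparison with a linear process.} Let $\check U$ be an independent copy of $U$. By Jensen's inequality, $\EE\Theta_0$ does not decrease if $\EE T(h,h^\circ)$ is replaced by the same statistic computed from $\check U$. Put $U^\pm=(\check U\pm U)/\sqrt2$. For Hermitian $\Xi$,
\[
\check U_{lm}^*\Xi\check U_{lm}-U_{lm}^*\Xi U_{lm}=2\,\re (U^-_{lm})^*\Xi U^+_{lm}.
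\]
Here $U^+_{lm}=\sqrt2\,\EE U_{lm}+\gamma_{lm}$, and the $U^-_{lm}$ and $\gamma_{lm}$ are independent standard Gaussian vectors in $\CC^2$. Given $U^+$, the difference of the two statistics is thus a centered Gaussian process in $h$. By Step 2, its increment between $h$ and $h_1$ has variance at most
\begin{equation}\label{incr}
32\sum_m|(F(h-h_1))_m|^2\sum_l\omega_l^2\sigma_l^2\tau_l^2\|U^+_{lm}\|^2
\le128K\sum_m|(F(h-h_1))_m|^2\big(\Lambda_m^2+\bar\tau^2|\mu_m|^2\big),
\end{equation}
where $\Lambda_m^2=\sum_l\omega_l^2\sigma_l^2(1+\tau_l^2\|\gamma_{lm}\|^2)$.

Take further independent standard complex Gaussian variables $\gamma'_m,\gamma''_m$, and put
\[
\zeta_1=F^*(\Lambda_m\gamma'_m)_m,\qquad \zeta_2=F^*(\bar\tau|\mu_m|\gamma''_m)_m .
\]
The right-hand side of \eqref{incr} is the conditional variance of the increment of $16\sqrt K\,\re\br{\zeta_1+\zeta_2,h-h^\circ}$.

We use the Sudakov--Fernique inequality with means (Vitale (2000); see also Chatterjee (2005)): if two Gaussian vectors have equal means, and each increment of the first has variance at most that of the second, then their expected maxima are ordered in the same way. It applies here because the processes are continuous on each set of vectors with a given support, so the suprema may be taken over a countable set. Let $|\zeta|_k^2$ be the sum of the $k$ largest $|\zeta_i|^2$. Maximizing over $h-h^\circ$ with a given support, we obtain
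\begin{equation}\label{lin}
\EE\Theta_0\le K\,\EE\max_{0\le k\le N}\big\{2560\,(|\zeta_1|_k^2+|\zeta_2|_k^2)-\kappa\hat v\ell(k)\big\}.
\end{equation}

{\it Step 4: maximal inequalities.} Let $\zeta\in\CC^N$ have centered circular Gaussian coordinates with $\EE|\zeta_i|^2\le u$, and let $H=N^{-1}\sum_i\exp(|\zeta_i|^2/2u)$. Then $\EE H\le2$. By Jensen's inequality, used as in Bellec et al.\ (2018), $\exp(|\zeta|_k^2/2uk)\le NH/k$. Hence
\begin{equation}\label{order}
\Pr\big\{|\zeta|_k^2\le2uk\ln(Nx/k)\ \text{for all }k\ge1\big\}\ge1-2/x .
\end{equation}

We first show that
\begin{equation}\label{z1}
\EE\max_k\big[|\zeta_1|_k^2-C\bar vk\ln(eN/k)\big]_+\le C\bar vN^{-D}.
\end{equation}
Let $D'=2D+2$. The variables $\Lambda_m^2/\bar v$ are i.i.d.\ with mean at most $2$. By Minkowski's inequality, their moments are bounded by constants depending only on the order. The Marcinkiewicz--Zygmund and Markov inequalities show that, outside an event of probability $CN^{-D'}$,
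\[
N^{-1}\sum_m\Lambda_m^2\le3\bar v,\qquad \max_m\Lambda_m^2\le3\bar vN^{1/4}.
\]
Condition on such $\Lambda$. For $k\le\sqrt N$, apply \eqref{order} with $u=3\bar v$ and $x=N^{D'}$, and note that $\ln N\le2\ln(eN/k)$. For $k>\sqrt N$, \eqref{order} with $x=4$ bounds the median of $|\zeta_1|_k$ by $(6\bar vk\ln(4N/k))^{1/2}$. As a function of $\gamma'$, $|\zeta_1|_k$ is Lipschitz with constant $\max_m\Lambda_m$. By Gaussian concentration, it exceeds its median by $\sqrt{\bar vk}$ with probability at most $\exp(-N^{1/4}/3)$. So the maximum in \eqref{z1} vanishes outside an event of probability $CN^{-D'}$. It never exceeds $\|\zeta_1\|^2$, whose second moment is at most $C(N\bar v)^2$. The Cauchy--Schwarz inequality gives \eqref{z1}.

Next put $\Gamma=1+\bar\tau^2$ and
\[
\varphi=\max_{k\ge1}\big[|\zeta_2|_k-(2\bar vk\ln(4N\Gamma^2/k))^{1/2}\big]_+ .
\]
Then $|\zeta_2|_k^2\le8\bar v\ell(k)+2\varphi^2$ for all $k$. By \eqref{taubar} and \eqref{order}, $\Pr(\varphi>0)\le1/(2\Gamma^2)$. So $\varphi$ has median zero, and it is Lipschitz in $\gamma''$ with constant $\bar\tau\|\mu\|_\infty$. Gaussian concentration gives $\EE\varphi^4\le C\bar\tau^4\|\mu\|_\infty^4$, and therefore $\EE\varphi^2\le C(\bar\tau^2\wedge1)\|\mu\|_\infty^2$. For every $k$,
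\[
\|\mu\|_\infty^2\le\|\theta\|_1^2/N\le2kE/N+2\sum_{i>k}|\theta|_{(i)}^2 .
\]
With \eqref{taubar}, this yields $\EE\varphi^2\le C\rho(\theta;\bar v)$.

If $\bar v\le8\hat v$ and $\kappa$ is large enough, these bounds control \eqref{lin}. Otherwise we use $\EE(\|\zeta_1\|^2+\|\zeta_2\|^2)\le3N\bar v$. In both cases,
\[
\EE\Theta_0\le CK\big[\rho(\theta;\bar v)+\bar vN^{-D}+N\bar v\,\II(\bar v>8\hat v)\big].
\]
Let $v^+=\bar v\vee\hat v$, let $k$ attain $\rho(\theta;v^+)$, and let $h^\circ$ retain the $k$ largest entries of $\theta$. If $k\ge1$, then $kv^+\le\rho(\theta;v^+)\le E$. By \eqref{taubar}, $\bar\tau^2\le N/k$, and so $\ell(k)\le2k\ln(eN/k)$. Now \eqref{basic} gives
\begin{equation}\label{cond}
\EE\big(\|\hat\theta-\theta\|^2\,\big|\,Y'\big)\le CK\big[\rho(\theta;v^+)+v^+N^{-D}+N\bar v\,\II(\bar v>8\hat v)\big].
\end{equation}

{\it Step 5: the weights.} Let $z_l=N^{-1}\sum_m|\xi'_{lm}|^2$. All its moments are bounded, and $\Pr(z_l>2)\le e^{-cN}$. By \eqref{block} and the triangle inequality,
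\begin{equation}\label{VV}
\hat V_l\le2K(1+z_l)V_l,\qquad V_l\le2(1+z_l)\hat V_l .
\end{equation}
A union bound over $l$ would depend on $M$, so we average with the weights $\omega_l^*=v^*/V_l$, which sum to one. The number $\hat v$ is the minimum of $\sum_lw_l^2\hat V_l$ over weights $w_l$ summing to one. Hence
\[
\hat v\le v^*Z,\qquad Z=2K\sum_l\omega_l^*(1+z_l).
\]
In $\bar v=\hat v\sum_l\omega_lV_l/\hat V_l$, the terms with $z_l\le2$ contribute at most $6\hat v$. For the others use $\omega_l^2V_l\le4(1+z_l)^2\hat v^2/V_l$. This gives
\[
\bar v\le\hat v(6+Z'),\qquad Z'=4Z\sum_l\omega_l^*(1+z_l)^2\,\II(z_l>2).
\]
By the Minkowski and Cauchy--Schwarz inequalities, $\EE Z\le CK$ and $\EE ZZ'\le CK^2e^{-cN}$. Thus $\EE v^+\le CK^2v^*$. If $\bar v>8\hat v$, then $Z'>2$ and $\bar v\le4v^*ZZ'$, so $\EE\,\bar v\,\II(\bar v>8\hat v)\le CK^2v^*e^{-cN}$. Finally, $\rho(\theta;v^+)\le(1+v^+/v)\rho(\theta;v)$. Taking expectations in \eqref{cond} proves the lemma. $\Box$

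\medskip
The lower bounds need two more lemmas. For an $n$-periodic sequence $u$, let
\[
\check u_x=n^{-1}\sum_{m=1}^nu_me^{2\pi imx/n},\qquad x=0,\dots,n-1 .
\]

\begin{lemma}\label{lem:pack}
Let $n$ be a sufficiently large power of two. If $p\ge2$, let $k=n$ and $0<t\le1/6$. If $p<2$, let $1\le k\le n/16$ and $0<t\le k^{1/2-1/p}/6$. There is a set $\UU$ of $n$-periodic sequences with $|u_m|\equiv1$ such that $\ln|\UU|\ge ck\ln(en/k)$ and, for distinct $u,u'\in\UU$,
\[
\|\check u\|_p\le Cn^{-(1/2-1/p)_+},\qquad \frac{t^2}8\le\frac1n\sum_{m=1}^n|u_m-u'_m|^2\le4t^2 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:pack}.}
Let $p\ge2$. By Spencer (1985), for any $r$ real linear forms in $r$ variables with coefficients in $[-1,1]$, there are signs at which all the forms are at most $C\sqrt r$ in modulus. Padding with zeros, we find for each $S\subset\{1,\dots,n\}$ a vector $\epsilon^S$, equal to $\pm1$ on $S$ and to $0$ elsewhere, with $\|\check\epsilon^S\|_\infty\le Cn^{-1/2}$. The sign vectors $\epsilon^{S^c}\pm\epsilon^S$ differ exactly on $S$. So at least $2^{n/2}$ sign vectors satisfy $\|\check\epsilon\|_\infty\le2Cn^{-1/2}$; that they are exponentially many was already shown by Spencer.

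A Hamming ball of radius $n/20$ has at most $2^{0.3n}$ points. Hence at least $2^{n/5}$ of these vectors have mutual distances at least $n/20$. Fix one of them, $\epsilon^\circ$, and let $u=\sqrt{1-t^2}\,\epsilon^\circ+it\epsilon$ as $\epsilon$ runs over all of them. These sequences have the required properties.

Let $p<2$. By Lemma 4.10 of Massart (2007), there is a family of $k$-subsets of $\{1,\dots,n/4\}$ with log-cardinality at least $0.233\,k\ln(n/4k)$ and pairwise symmetric differences larger than $k/2$. For each $S$ in this family put
\[
u_m=e^{i\phi_m},\qquad \phi_m=a\sum_{x\in S}\cos(2\pi mx/n+\vartheta_x),\qquad a=t/\sqrt k,
\]
with independent uniform phases $\vartheta_x$. We have $e^{ia\cos y}=\sum_{r\in\mathbb Z}i^rJ_r(a)e^{iry}$, where the Bessel coefficients satisfy $|J_r(a)|\le(a/2)^{|r|}$. Expand the product over $x\in S$. Each multi-index $(r_x)_{x\in S}$ contributes to exactly one coordinate of $\check u$, and different multi-indices give orthogonal functions of $\vartheta$. Since $p/2\le1$ and $ka^p\le1$,
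\[
\EE\|\check u\|_p^p\le\sum_y(\EE|\check u_y|^2)^{p/2}\le\Big(\sum_r|J_r(a)|^p\Big)^k\le(1+2a^p)^k\le e^2 .
\]
Also $\EE\phi_m^4\le t^4$. By Markov's inequality we can fix the phases, separately for each $S$, so that $\|\check u\|_p^p\le3e^2$ and $n^{-1}\sum_m\phi_m^4\le3t^4$.

For two different sets, orthogonality of the cosines gives $t^2/4\le n^{-1}\sum_m(\phi_m-\phi'_m)^2\le2t^2$, while $n^{-1}\sum_m(\phi_m-\phi'_m)^4\le48t^4$. The claim follows from $y^2-y^4/12\le|e^{iy}-1|^2\le y^2$ and $t\le1/6$. $\Box$

\begin{lemma}\label{lem:KL}
Let $a_m,b_m\ge0$ and $|u_m|=1$. Let $P_u$ be the law of the sequence $e^{i\vartheta_m}(a_mu_m,b_m)+\gamma_m$, where the phases $\vartheta_m$ are uniform, the $\gamma_m$ are standard Gaussian in $\CC^2$, and all are independent. Let $P_0$ be the law of $(\gamma_m)$.

(a) If $\sum_m(a_m^2+b_m^2)\le B$, then $p_u=dP_u/dP_0\ge e^{-B}$ and
\[
\int(p_u-p_{u'})^2dP_0\le2e^{2B}\sum_ma_m^2b_m^2|u_m-u'_m|^2 .
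\]

(b) In all cases,
\[
\KL(P_u,P_{u'})\le C\sum_m\frac{a_m^2b_m^2}{1+a_m^2+b_m^2}\,|u_m-u'_m|^2 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:KL}.}
(a) A shift by $w$ has density $\exp(2\,\re\br{\cdot,w}-\|w\|^2)$ with respect to $P_0$. Averaging over the phases and using Jensen's inequality gives $p_u\ge e^{-B}$. Let $w_m=(a_mu_m,b_m)$, $w'_m=(a_mu'_m,b_m)$ and $I(x)=\sum_{r\ge0}x^r/(r!)^2$. Then
\[
\int p_up_{u'}\,dP_0=\prod_m\EE\exp\big(2\,\re e^{i\vartheta_m}\br{w_m,w'_m}\big)=\prod_mI\big(|\br{w_m,w'_m}|^2\big).
\]
Now $\|w_m\|^4-|\br{w_m,w'_m}|^2=a_m^2b_m^2|u_m-u'_m|^2$ and $I'(x)\le I(x)\le e^{2\sqrt x}$. Telescoping the difference of the products proves (a).

(b) It suffices to treat one $m$. If $a_m,b_m\le1$, bound $\KL$ by the $\chi^2$-divergence and use (a). In general, conditioning on $\vartheta_m$ and using convexity gives the bound $a_m^2|u_m-u'_m|^2$. Replacing $(a_mu_m,b_m)$ by $(a_m,b_m\bar u_m)$ does not change the law, which gives the bound $b_m^2|u_m-u'_m|^2$. If $a_m\vee b_m>1$, then $a_m^2\wedge b_m^2\le3a_m^2b_m^2/(1+a_m^2+b_m^2)$. $\Box$

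\medskip\noindent
{\bf Proof of Theorem \ref{th:main}.}
The function $r_j$ is nondecreasing, and $r_j(xR)\le x^2r_j(R)$ for $x\ge1$. So multiplying $A$ by a constant changes $\RR_\nu$ by at most a constant factor. We also use the following consequence of Poisson summation: if $\chi$ is smooth with compact support, then
\begin{equation}\label{poisson}
\Big|N^{-1}\sum_m\chi(m/N)e^{2\pi imy}\Big|\le C_\chi\big(1+N\,\mathrm{dist}(y,\mathbb Z)\big)^{-2}.
\end{equation}
Consider the matrix formed by these sums at $y=k/N'-k'/N''$, where $0\le k<N'$, $0\le k'<N''$ and $N',N''\asymp N$. It has bounded absolute row and column sums, so it is bounded on every $\ell_p$.

\smallskip
{\it Upper bound.} For $j\ge0$,
\[
\theta_{j,k}=\sum_{|j'-j|\le1}\sum_{k'}\beta_{j',k'}\sum_{m>0}\tilde\psi_{j',k'}(m)\overline{\tilde\psi_{j,k}(m)} .
\]
By \eqref{poisson}, $\|\theta_j\|_p\le C\sum_{|j'-j|\le1}\|\beta_{j'}\|_p$. Hence $R_j=\|\theta_j\|_p$ satisfies $\|(N_j^{s^*}R_j)_j\|_q\le CA$.

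Let $v=v_j(R_j^2N_j^{(1-2/p)_+})$, which is at least $v_j(\|\theta_j\|^2)$. We claim that $\rho(\theta_j;v)\le2r_j(R_j)$. For $p\ge2$, take $k=0$ or $k=N_j$. For $p<2$, let $k\le N_j$ be the largest positive integer with $vk\ln(eN_j/k)\le R_j^2k^{1-2/p}$, or $k=0$ if there is none. Then $vk\ln(eN_j/k)\le r_j(R_j)$. If $k<N_j$, then also
\[
\sum_{i>k}|\theta_j|_{(i)}^2\le R_j^2(k+1)^{1-2/p}\le r_j(R_j),
\]
which proves the claim.

Next, $\|\theta_j\|\le\|f\|\le CA$, so $v_j(\|\theta_j\|^2)\le CN_j^{4\bar\nu}v_0(A^2)$. The level $j=-1$ and the remainders in Lemma \ref{lem:oracle} therefore contribute at most $Cv_0(A^2)$. Since $A\ge1$, we have $v_0(A^2)\le3A^2$, and thus $v_0(A^2)\le3r_0(A)\le3\RR_\nu$. Summing Lemma \ref{lem:oracle} over $j$ shows that \eqref{fhat} converges in $L^2$ almost surely and that $R_\nu(\hat f)\le C\RR_\nu$.

\smallskip
{\it Lower bound.} By Lemma \ref{lem:white} we may work in $\mathcal E(b_1)$. Put $\tilde g_l(0)=\sqrt{c_1}$ and, for $m\ge1$, $\tilde g_l(m)=\sqrt{c_1}\,m^{-\nu_l}e^{i\vartheta_{lm}}$ with independent uniform phases. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(1,2)$ and equal to one on $[5/4,7/4]$.

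Let $j_0$ be a large constant. Take $j\ge j_0$ and $R>0$, and put $N=2^j$, $n=N/2$ and $E=R^2N^{(1-2/p)_+}$. For $u$ in the set $\UU$ of Lemma \ref{lem:pack}, define a real function $f_u$ by
\begin{equation}\label{fu}
\tilde f_u(m)=\sqrt{E/N}\,\chi(m/N)\,u_m,\qquad m\ge0 .
\end{equation}
Its wavelet coefficients vanish outside the levels $j,j+1,j+2$. Since $u_m=\sum_x\check u_xe^{-2\pi imx/n}$, \eqref{poisson} bounds their $\ell_p$-norms by $C\sqrt E\,\|\check u\|_p\le CR$. As $\chi(m/N)=1$ on a whole period of $u$, we have $\|f_u-f_{u'}\|^2\ge Et^2/8$ for $u\ne u'$.

After standardization, the data of channel $l$ in the band $N<m<2N$ have the law of Lemma \ref{lem:KL}, with $a_m^2\le CE/(N\sigma_{jl}^2)$ and $b_m^2\le C/\tau_{jl}^2$. The fraction in part (b) of that lemma increases in both arguments. So the divergence between the laws of all channels under $u$ and $u'$ is at most
\[
C\sum_{l=1}^M\frac{E/N}{\sigma_{jl}^2\tau_{jl}^2+\tau_{jl}^2E/N+\sigma_{jl}^2}\,Nt^2=\frac{CEt^2}{v_j(E)} .
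\]
Choose $t$ by $Et^2=c\min\{R^2k^{1-2/p},\,v_j(E)k\ln(eN/k)\}$. For small $c$ this $t$ is admissible in Lemma \ref{lem:pack}, and the divergence is at most $\frac14\ln|\UU|$. Also $|\UU|\ge4$ if $j_0$ is large. By Fano's inequality, under the uniform prior on $\UU$ every estimator has squared error at least $Et^2/32$ on the frequencies $N<|m|<2N$, with probability at least $1/4$. Restricting $k$ to the range allowed in Lemma \ref{lem:pack} changes the maximum in \eqref{rj} by a constant factor only. For the best $k$, the Bayes risk in the band is thus at least $c\,r_j(R)$.

Now let $a$ be finitely supported with $\|a\|_q\le1$. Let $f$ be the sum over $j\ge j_0$ of independent functions \eqref{fu} with $R=cAa_jN_j^{-s^*}$. For small $c$ it lies in $B^s_{p,q}(A)$. The bands are disjoint, and the parameters and data in different bands are independent. Hence the Bayes risks add, and the minimax risk is at least $c\sum_{j\ge j_0}r_j(Aa_jN_j^{-s^*})$. By \eqref{st}, \eqref{v} and \eqref{rj}, each term of \eqref{R} with $j<j_0$ is at most $Cr_{j_0}(AN_{j_0}^{-s^*})$. This is covered by taking $a$ supported at $j_0$. $\Box$

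\medskip\noindent
{\bf Proof of Corollary \ref{cor}.}
With $N=N_j$ and $R=AaN^{-s^*}$, the variance in \eqref{rj} equals $A^2N^{-1}(x_1N^{d_1}+a^2x_2N^{d_2}+x_3N^{d_3})$. Hence
\[
r_j(R)\asymp A^2\big[\varphi_N(a,x_1,d_1)+a^2\varphi_N(1,x_2,d_2)+\varphi_N(a,x_3,d_3)\big],
\]
where $\varphi_N(a,x,d)=\max_k\min\{a^2N^{-2s^*}k^{1-2/p},\,xN^{d-1}k\ln(eN/k)\}$. Up to a factor $3$, the three resulting sums can be maximized separately.

For $p\ge2$, $\varphi_N=\min\{xN^d,a^2N^{-2s}\}$. For $p<2$, equating the two arguments gives the familiar risk of an $\ell_p$-ball (Donoho and Johnstone (1994)):
\begin{equation}\label{phi}
\varphi_N\asymp\min\Big\{xN^d,\ a^pN^{-p\Delta(d)}\big[x\ln(e+xN^{2s+d}/a^2)\big]^{1-p/2},\ a^2N^{-2s^*}\Big\}.
\end{equation}
For upper bounds the logarithm may be replaced by $\ln(eN)$, because $y\wedge z\le y^{p/2}z^{1-p/2}$. Put $L_x=\ln(e/x)$ and $N'=x^{-1/(2s+d)}$ for $d>0$. When $\Delta(d)\le0$, which forces $d>1$, put $N''=(xL_x)^{-1/(2s^*+d-1)}$.

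Away from the boundaries, $\varphi_N(1,x,d)$ decays geometrically on either side of one level. This level is $N=1$ if $d<0$, it is $N\asymp N'$ if $d>0$ and $\Delta(d)>0$, and it is $N\asymp N''$ if $\Delta(d)<0$. The value there has order $\Phi(x,d)$, and it is attained by taking $a$ supported at that level.

If $d=0$, then $x\wedge a^2N^{-2s}\le\varphi_N\le x\wedge a^2N^{-2s'}$. So $O(L_x)$ levels contribute at most $x$ each, and the others contribute $O(x)$ in total. The value $x$ is attained on $\asymp L_x$ levels, even with $a\asymp L_x^{-1/q}$. This gives $xL_x$ for the third sum. For the second sum, maximizing $\sum a_j^2$ over $\asymp L_x$ levels gives $xL_x^{(1-2/q)_+}$.

If $\Delta(d)=0$, then $\Phi(x,d)=(xL_x)^{1-p/2}$, and the levels outside $[N',N'']$ contribute $O(\Phi)$. For small $x$ there are $\asymp L_x$ levels inside, and on them $\varphi_N\le Ca^p\Phi$. By \eqref{phi}, this order is attained on the middle third of these levels whenever $a\ge c/L_x$. Maximizing $\sum a_j^p$, or $\sum a_j^2$ for the second sum, gives the stated exponents. This proves \eqref{rates}.

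Under the averaged condition the class of kernels is larger, so the lower bound persists. In the proof of Lemma \ref{lem:oracle}, the bounds on $|G_{lm}|^2$ enter only through \eqref{mean}, \eqref{incr} and \eqref{VV}. Now $\omega_l=1/M$, and $\sigma_l,\tau_l,\lambda$ do not depend on $l$. Hence \eqref{mean} and \eqref{incr} involve only $M^{-1}\sum_l|G_{lm}|^2\in[1,K]$. Inequality \eqref{VV} holds with each $z_l$ replaced by $M^{-1}\sum_lz_l$, which obeys the same moment and tail bounds. The upper bound follows as before. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:adapt}.}
(a) Split the data of $\mathcal E(b_2)$ into two independent samples from $\mathcal E(2b_2)$. Let $Q_0>1$ be a large constant. If $Q<Q_0$, put $\hat\nu_l=\bar\nu$. Otherwise put $m_*=\lceil Q^{1/(4\bar\nu)}\rceil$, and let $\hat\nu_l$ be the point of $[0,\bar\nu]$ nearest to $-\ln|x_{lm_*}|/\ln m_*$, computed from the first sample. In that case
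\[
\Pr\big\{|x_{lm_*}-\tilde g_l(m_*)|>|\tilde g_l(m_*)|/2\big\}\le\exp\big(-cm_*^{-2\bar\nu}\delta^{-2\alpha_2}\big)\le e^{-c\sqrt QL}\le e^{-6L}.
\]
In both cases there is an event $\Omega$, determined by the first sample and of probability at least $1-e^{-5L}$, on which $\max_l|\hat\nu_l-\nu_l|\le C/\ln(e+Q)$.

Let $J=\lceil L/(s_0\ln2)\rceil$. On $\Omega$, for all $l$ and $|m|\le2^{J+1}$,
\[
\br m^{2|\hat\nu_l-\nu_l|}\le\Lambda:=e^{C_1\Pi},
\]
where $C_1$ depends only on known quantities. On these frequencies \eqref{kern} therefore holds with $(\hat\nu,c_1/\Lambda,c_2\Lambda)$ in place of $(\nu,c_1,c_2)$. Apply \eqref{fhat} with these parameters, and with $2b_2$ in place of $b_2$, to the second sample. Keep the levels $j\le J$, and project the result onto the $L^2$-ball of radius $e^L$. This defines $f^*$.

Note that $\RR_\nu\ge r_0(A)\ge A^2\delta^2/M\ge A^2e^{-2L}$. If $\|f\|>e^L$, then $e^L\le CA$ and the loss is at most $CA^2$, so the claim holds with a constant depending on $A$.

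Suppose that $\|f\|\le e^L$, so that the projection does not increase the loss. On $\Omega$, the change of parameters multiplies $b$ by at most $2\Lambda$, and it multiplies $K$ and each $v_j$, $j\le J$, by at most $\Lambda^2$. By Lemma \ref{lem:oracle} and the proof of Theorem \ref{th:main}, the levels $j\le J$ contribute at most $C\Lambda^{10}\RR_\nu$. The levels $j>J$ contribute at most $CA^22^{-2Js'}\le CA^2e^{-2L}$. The event $\Omega^c$ contributes at most $4e^{2L}e^{-5L}$. This proves (a).

\smallskip
(b) We hide a small fraction of good channels among slightly worse ones. By Theorem \ref{th:main} we may assume that $\Pi$ exceeds a large constant. Since $\Pi$ is bounded when $\ln M=O(\ln(1/\delta))$, we have $M\to\infty$ and $\delta=M^{-o(1)}$ as $\Pi\to\infty$. Let $\alpha$ be the common memory parameter and $d=3+2\alpha$. For a large integer constant $m_0$, put
\[
m_1=m_0\vee\lceil Q^{2/\alpha}\rceil,\qquad \gamma=\frac{\ln(c_2/c_1)}{2\ln m_1}\le\frac12\wedge(\bar\nu-1).
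\]
Let $N$ be the least power of two such that
\begin{equation}\label{N}
N^{2s+d+3\gamma}\ge M\delta^{-4\alpha},
\end{equation}
and let $\varpi=N^{-2\gamma}$. Then $\ln N\asymp L$, with constants independent of $m_0$. Since $\ln m_1\asymp\ln(e+Q)$, we have $\gamma\ln N\asymp\Pi$, and $N>m_1$ for large $\Pi$.

Work in $\mathcal E(b_1)$. Independently, declare each channel good with probability $\varpi$ and bad otherwise, and set
\[
|\tilde g_l(m)|^2=c_1\br m^{-2}\ \ \text{(good)},\qquad
|\tilde g_l(m)|^2=c_1\br m^{-2}\big(1\wedge m_1/\br m\big)^{2\gamma}\ \ \text{(bad)}.
\]
The phases at $m\ge1$ are independent and uniform, and $\tilde g_l(0)>0$. As $m_1^{2\gamma}=c_2/c_1$, condition \eqref{kern} holds with $\nu_l=1$ for good channels and $\nu_l=1+\gamma$ for bad ones. Let $f=f_u$ be given by \eqref{fu} with $E=cN^{-2s}$, so that $f\in B^s_{p,q}(A)$. Here $u$ is uniform on $\UU$, and $t$ is a small constant.

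The data at frequencies $m\le m_1$ are independent of $u$, of the types and of the remaining data. Given the type of a channel, its standardized data at $m>m_1$ follow Lemma \ref{lem:KL}, with
\[
\sum_{m>m_1}(a_m^2+b_m^2)\le C\delta^{-2\alpha}m_1^{-\alpha}\le CLm_1^{-\alpha/2}\le B:=\tfrac13\gamma\ln N
\]
if $m_0$ is large enough. For a good channel,
\[
\sum_ma_m^2b_m^2|u_m-u'_m|^2\le CEt^2\delta^{-4\alpha}N^{1-d}.
\]
For a bad channel the same bound holds with an extra factor $\varpi^2$, because $(m_1/m)^{2\gamma}\le C\varpi$ for $m>N$.

The density of one channel is $p_u=\varpi p_u^{\rm good}+(1-\varpi)p_u^{\rm bad}\ge e^{-B}$. Bounding the Kullback divergence by $e^B\int(p_u-p_{u'})^2dP_0$, and using Lemma \ref{lem:KL}(a) and \eqref{N}, we find that the divergence for all $M$ channels is at most
\[
CMe^{3B}\varpi^2Et^2\delta^{-4\alpha}N^{1-d}\le Ct^2M\delta^{-4\alpha}N^{1-2s-d-3\gamma}\le Ct^2N .
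\]
Since $\ln|\UU|\ge cN$, Fano's inequality shows that, for small $t$, $\|\check f-f\|^2\ge cN^{-2s}$ with probability at least $1/4$ under the prior.

Let $M'=\lceil\varpi M/2\rceil$. For large $\Pi$ we have $M'\ge M^{1/2}$, because $1/\varpi\le N\le2(M\delta^{-4\alpha})^{1/3}$. By Chernoff's bound, there are fewer than $M'$ good channels with probability at most $e^{-\varpi M/8}\le1/8$. Hence some $\nu$ with at least $M'$ good channels satisfies $R_\nu(\check f)\ge cN^{-2s}$.

Discarding channels can only increase $\RR_\nu$, so we may bound it by Corollary \ref{cor} for $M'$ good channels. There $d_3=d>d_1>d_2$ and $\delta=(M')^{-o(1)}$, so the third term of \eqref{rates} dominates for large $\Pi$. By the minimality of $N$ in \eqref{N},
\[
\RR_\nu\le C\Big(\frac{\delta^{4\alpha}}{\varpi M}\Big)^{2s/(2s+d)}\le CN^{-2s}N^{-2s\gamma/(2s+d)} .
\]
Therefore $R_\nu(\check f)/\RR_\nu\ge cN^{2s\gamma/(2s+d)}\ge ce^{c\Pi}$. $\Box$

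\begin{thebibliography}{99}\small
\bibitem{BBS} Baraud, Y., Birg\'e, L., Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207.
\bibitem{BLT} Bellec, P., Lecu\'e, G., Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. {\it Ann. Statist.} 46.
\bibitem{Ba} Benhaddou, R. (2018a). Minimax adaptive wavelet estimator for the simultaneous blind deconvolution with fractional Gaussian noise. arXiv:1806.00558.
\bibitem{Bb} Benhaddou, R. (2018b). Minimax lower bounds for the simultaneous wavelet deconvolution with fractional Gaussian noise and unknown kernels. {\it Statist. Probab. Lett.} 140.
\bibitem{Bc} Benhaddou, R. (2026). Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.
\bibitem{BKPS} Benhaddou, R., Kulik, R., Pensky, M., Sapatinas, T. (2014). Multichannel deconvolution with long-range dependence: a minimax study. {\it J. Statist. Plann. Inference} 148.
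\bibitem{BL} Benhaddou, R., Liu, Q. (2018). Minimax adaptive wavelet estimator for the anisotropic functional deconvolution model with unknown kernel. arXiv:1811.10411.
\bibitem{BM} Birg\'e, L., Massart, P. (2001). Gaussian model selection. {\it J. Eur. Math. Soc.} 3.
\bibitem{Ch} Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{DP} De Canditiis, D., Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. {\it Scand. J. Statist.} 33.
\bibitem{DHPV} Delattre, S., Hoffmann, M., Picard, D., Vareschi, T. (2012). Blockwise SVD with error in the operator and application to blind deconvolution. {\it Electron. J. Stat.} 6.
\bibitem{DJ} Donoho, D., Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. {\it Probab. Theory Related Fields} 99.
\bibitem{Fu} Fuller, W. (1987). {\it Measurement Error Models.} Wiley.
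\bibitem{HR} Hoffmann, M., Reiss, M. (2008). Nonlinear estimation for linear inverse problems with error in the operator. {\it Ann. Statist.} 36.
\bibitem{JS} Johannes, J., Schwarz, M. (2013). Adaptive Gaussian inverse regression with partially unknown operator. arXiv:1204.1226.
\bibitem{JKPR} Johnstone, I., Kerkyacharian, G., Picard, D., Raimondo, M. (2004). Wavelet deconvolution in a periodic setting. {\it J. R. Stat. Soc. B} 66.
\bibitem{JP} Johnstone, I., Paul, D. (2014). Adaptation in a class of linear inverse problems. arXiv:1310.7149.
\bibitem{KSW} Kulik, R., Sapatinas, T., Wishart, J. (2015). Multichannel deconvolution with long range dependence: upper bounds on the $L^p$-risk. arXiv:1308.1195.
\bibitem{Ma} Massart, P. (2007). {\it Concentration Inequalities and Model Selection.} Lecture Notes in Math. 1896, Springer.
\bibitem{Nem} Nemirovski, A. (2000). Topics in non-parametric statistics. In Lecture Notes in Math. 1738, Springer.
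\bibitem{Neu} Neumann, M. (1997). On the effect of estimating the error density in nonparametric deconvolution. {\it J. Nonparametr. Stat.} 7.
\bibitem{NS} Neyman, J., Scott, E. (1948). Consistent estimates based on partially consistent observations. {\it Econometrica} 16.
\bibitem{PS} Pensky, M., Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298.
\bibitem{Sp} Spencer, J. (1985). Six standard deviations suffice. {\it Trans. Amer. Math. Soc.} 289.
\bibitem{Vi} Vitale, R. (2000). Some comparisons for Gaussian processes. {\it Proc. Amer. Math. Soc.} 128.
\bibitem{Wi} Wishart, J. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. arXiv:1208.4441.
\end{thebibliography}

\end{document}
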